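# How Many Iterations Does Feature Weighting Need? Sharp Thresholds for Clustering Gaussian Mixtures with Matrix–Vector Products

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for feature-weighted $k$-means usually concern a global minimizer, whereas in practice one runs a Lloyd-type iteration from a random start. We prove lower bounds for every algorithm that reads the $n\times p$ data matrix only through adaptive matrix–vector products. Weighting rules, restarts and computation are unrestricted, but the exact sample variances of the features are not supplied. Consider two isotropic Gaussian clusters with random centroids $\pm\theta$, of fixed norm about $\Delta$ and with about $s$ relevant features. Above the PCA threshold $n\Delta^4=p$, it is classical that $O(\log p)$ products beat random guessing when $n\asymp p$. We show that at any constant factor below this threshold, and for every $s\le\min(n,p)$, even $s/\log^9p$ products cannot. When $n\gg s\log^2p$ this is tight up to logarithms, and a restarted weighted 2-means attains it in polynomial time when $n\asymp p$ and $s\le\sqrt p/\log p$. For a fixed number of clusters, $n\asymp p$, and i.i.d. centroid coordinates of size $O(p^{-1/2})$, we show that $o(n)$ products cannot pass a barrier in the state evolution of approximate message passing. The earlier bounds of this form allow a constant number of iterations. The sparse lower bound uses the Park–Pham theorem on selector processes.

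## 1 Introduction

When few features carry the cluster structure, it is natural to learn feature weights together with the partition. Examples include weighted $k$-means (Huang et al., 2005), sparse $k$-means (Witten and Tibshirani, 2010), feature ranking (Zhang et al., 2020) and OWL-$k$-means (Chakraborty et al., 2023). The last of these papers asks what the theoretical advantage of weighting is, and answers with a risk bound for the global minimizer that is logarithmic in $p$. It leaves open the analysis of the optimization scheme and of the selected features.

These methods differ in their weights, but they read the data in much the same way. A centroid update multiplies $X^\top$ by a vector, and an assignment step multiplies $X$ by a vector. We can therefore ask two questions about all weighting rules at once.

*($Q_1$) Can reweighting make a short iteration succeed at a signal strength where PCA fails?*

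*($Q_2$) If not, how many iterations does it take to profit from sparsity?*

State evolution for approximate message passing (AMP) suggests a negative answer to $Q_1$ when a constant fraction of the features is relevant (Lesieur et al., 2016; Pesce et al., 2022). Celentano et al. (2020) and Montanari and Wu (2022) proved that AMP is optimal among first-order methods, for a fixed prior and a constant number of iterations. That is too few iterations even to run the power method. Simchowitz et al. (2018) allowed arbitrary adaptive products, and proved bounds logarithmic in the dimension for uniformly random spikes. Rashtchian et al. (2021) obtained query bounds for planted problems from communication complexity, without a sharp threshold. Lederman et al. (2026) studied the failure of Lloyd's algorithm itself.

Low-degree lower bounds (Löffler et al., 2022; Even et al., 2025) give evidence against all polynomial-time algorithms. For $s\ll\sqrt p$, however, polynomial-time algorithms succeed far below the PCA threshold, so those bounds cannot decide our questions.

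The contributions are as follows.

- Section 3 defines the class of algorithms and gives a restarted weighted 2-means that belongs to it.
- Theorem 1 answers $Q_1$ negatively for two Gaussian clusters with random sparse centroids and $n\ge s$. Below the PCA threshold, $s/\log^9p$ products recover neither the clusters nor, when $s=o(p)$, the features. No complexity assumption is used.
- Theorem 2 answers $Q_2$ for $n\gg s\log^2p$: the number of products needed is $s$, up to logarithms.
- Theorem 3 extends the AMP lower bound from $O(1)$ to $o(n)$ iterations, for $k$ clusters with a fixed bounded prior and $n\asymp p$. With $n$ products one can read the whole matrix.

**A Motivating Example** Take $\Delta=3$, $s=p^{1/3}$ and $n=p/100$, so that $n\Delta^4/p=0.81$, and let $p\to\infty$. A statistician who knows the centroids misclassifies about $0.13\%$ of the points. Sparse $k$-means with Lloyd updates from random starts misclassifies half of them, however it is tuned, unless it runs for at least $p^{1/3-o(1)}$ iterations in total. Algorithm 1 reaches $0.13\%$ with $p^{1/3+o(1)}$ iterations. If $n$ is doubled, $O(\log p)$ unweighted power iterations already beat guessing.

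## 2 Background and Preliminaries

**Notations** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\preceq$ for the semidefinite order, and $\Phi$ for the standard normal distribution function. The matrix $P_U^\perp$ projects onto the orthogonal complement of the columns of $U$. Limits are taken as $p\to\infty$. The constants $c,C>0$ may depend on fixed parameters, but never on the algorithm.

**Gaussian mixtures** Fix $k\ge2$ and put $d=k-1$. Let $\zeta$ be uniform on $k$ unit vectors that form a regular simplex centered at $0$ in $\mathbb R^d$. The data are

$$X=Z\Theta^\top+G\in\mathbb R^{n\times p}.\tag{1}$$

The rows of $Z\in\mathbb R^{n\times d}$ are independent copies of $\zeta$ and encode the labels. The rows of $\Theta\in\mathbb R^{p\times d}$ are i.i.d., and $G$ has i.i.d. $N(0,1)$ entries. The three matrices are independent. For $k=2$ we write $z\in\{\pm1\}^n$ and $\theta\in\mathbb R^p$. The error $\mathrm{err}$ of a clustering is the fraction of mislabeled points, minimized over permutations of the labels.

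**The PCA threshold** Let $k=2$, $\|\theta\|\to\Delta$ and $n/p\to\gamma\in(0,\infty)$, with $\gamma\Delta^4>1$. Then the top singular value of $X/\sqrt p$ is separated from the others by a constant. The top left singular vector has a positive limiting squared correlation with $z$ (Benaych-Georges and Nadakuditi, 2012). Hence $O(\log p)$ power iterations from a Gaussian start find such a vector. Its component orthogonal to $z$ has a uniform direction, so its signs have error bounded away from $1/2$.

**Gaussian channels** For a bounded random vector $\xi\in\mathbb R^d$ and $Q\succeq0$, let

$$\bar\xi=\mathbb E[\xi\mid Q^{1/2}\xi+g],\qquad \psi_\xi(Q)=\mathbb E\,\bar\xi\bar\xi^\top,\qquad g\sim N(0,I_d).$$

Let $\mathsf e(Q)$ be the Bayes error for guessing $\zeta$ from $Q^{1/2}\zeta+g$. Both functions are continuous. The observation at $Q$ can be simulated from the observation at any $Q'\succeq Q$, so $\psi_\xi$ is nondecreasing and $\mathsf e$ is nonincreasing. If $\xi$ is centered with covariance $\Sigma$, expanding Bayes' formula at $Q=0$ gives

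$$\psi_\xi(Q)=\Sigma Q\Sigma+o(\|Q\|).\tag{2}$$

**Selector processes** We use the following theorem of Park and Pham (2024), conjectured by Talagrand. Let $F(S)=\sup_{\lambda\in\Lambda}\sum_{\ell\in S}\lambda_\ell$, where $\Lambda\subset[0,\infty)^p$ is bounded. Let $S'$ contain each $\ell\in[p]$ independently with probability $\rho'\in(0,1)$. Then there is a family $\mathcal G$ of subsets of $[p]$ such that

$$\sum_{I\in\mathcal G}(\rho')^{|I|}\le\tfrac12,\quad\text{and every $S$ with }F(S)>C_0\,\mathbb EF(S')\text{ contains some }I\in\mathcal G.\tag{3}$$

Here $C_0$ is a universal constant.

## 3 Matrix–Vector Algorithms

**Definition 1.** *A $T$-query algorithm makes $T$ requests, each for a product $X^\top u$ or $Xv$. Each request, and the final output, is an arbitrary measurable function of the earlier answers and an independent random seed. The algorithm may know the law of $(Z,\Theta)$.*

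A weighted Lloyd iteration uses $2k$ queries. The centroid of a cluster $C_j$ is $\mu_j=X^\top\mathbf 1_{C_j}/|C_j|$. With weights $w$, point $i$ is assigned to a minimizer over $j$ of

$$\sum_\ell w_\ell\mu_{j\ell}^2-2\big(X(w\circ\mu_j)\big)_i,$$

where $\circ$ is the entrywise product. Reading a data point or centering the features costs one query. The class therefore contains sparse $k$-means and feature ranking with Lloyd updates. It also contains the truncated power method, AMP, and penalized EM with known covariance. Restarts and tuning runs count toward $T$.

Weighted $k$-means and OWL-$k$-means also use the total sum of squares of each feature. They are covered if these totals are replaced by their nominal value $n$. They are likewise covered if the sample variances are rounded to a fixed number of digits, since all sample variances are uniformly $1+o_P(1)$ in our lower bounds. They are not covered if the exact totals are used. Some such restriction is necessary, because in model (1) thresholding the exact variances can reveal the relevant features (Johnstone and Lu, 2009). That method relies on noise variances that are equal or known to high precision.

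The next algorithm will match our lower bound. Seeding a sparse search with a few features is a known device (Holtzman et al., 2020). Here each seed is a group of features, chosen as large as possible while one relevant member still suffices.

**Algorithm 1** Restarted weighted 2-means

> **Input:** $X$, $s$, $\Delta$.
>
> **Initialization:** Put $M=\lfloor n\Delta^4/(400s^2\log p)\rfloor$ and $m=\lfloor p\log p/(Ms)\rfloor$. Fix disjoint groups $\Gamma_1,\dots,\Gamma_m$ of $M$ features.
>
> **For** $j=1,\dots,m$:
>
> 1. (Assign) $u\leftarrow\operatorname{sign}(X\mathbf 1_{\Gamma_j})$.
> 2. (Update the centroid) $\mu\leftarrow X^\top u/\sqrt n$.
> 3. (Reweight) $v^{(j)}_\ell\leftarrow\operatorname{sign}(\mu_\ell)\,\mathbf 1\{\ell\notin\Gamma_j,\ |\mu_\ell|>\sqrt{6\log p}\}$.
>
> **Output:** For the $v^{(j)}$ with largest support, return that support and the labels $\operatorname{sign}(Xv^{(j)})$.

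## 4 Theoretical Properties

All proofs are in the appendix.

### 4.1 Removing adaptivity

Our bounds are uniform over deterministic algorithms, so we fix the seed. Let $1\le T\le\min(n,p)$. After inserting dummy queries and applying Gram–Schmidt, the algorithm asks for $X^\top u_1,Xv_1,\dots,X^\top u_T,Xv_T$ in this order. The matrices $U_t=(u_1,\dots,u_t)$ and $V_t=(v_1,\dots,v_t)$ have orthonormal columns. Write $U=U_T$ and $V=V_T$. Progress is measured by the $T\times d$ *overlaps*

$$a=U^\top Z,\qquad b=V^\top\Theta,$$

whose rows we regard as vectors $a_t,b_t\in\mathbb R^d$.

The first lemma is the usual Gaussian conditioning argument (Bolthausen, 2014; Simchowitz et al., 2018).

**Lemma 1.** *The queries, answers and output can be computed sequentially from a transcript $(y_1,h_1,\dots,y_T,h_T)$ of the form*

$$y_t=P^\perp_{V_{t-1}}\Theta\,\tilde a_t+g_t,\qquad h_t=P^\perp_{U_t}Z\,\tilde b_t+g_t',\tag{4}$$

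*with amplitudes $\tilde a_t=a_t$ and $\tilde b_t=b_t$. The vectors $g_t,g'_t$ are standard Gaussian and independent of each other and of $(Z,\Theta)$.*

We can run the same algorithm on (4) with other amplitudes. Fix positive definite $d\times d$ matrices $\alpha$ and $\beta$, and define three further laws for the signal and the transcript.

- Under the *null law* $\mathbb P_0$, all amplitudes are zero.
- Under the *capped law* $\mathbb P_{\rm cap}$, a query receives its true amplitude if the overlaps so far, including its own, satisfy both $\sum a_ta_t^\top\preceq\alpha$ and $\sum b_tb_t^\top\preceq\beta$. Otherwise its amplitude is zero.
- Under a *frozen law* $\mathbb P_\circ$, the amplitudes are deterministic matrices $a^\circ,b^\circ$ with $a^{\circ\top}a^\circ\preceq\alpha$ and $b^{\circ\top}b^\circ\preceq\beta$.

The true and capped laws have the same density on the event

$$\mathcal C=\{a^\top a\preceq\alpha,\ b^\top b\preceq\beta\}.$$

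Their total variation distance is therefore at most $\mathbb P_{\rm cap}(\mathcal C^c)$. Simchowitz et al. (2018) use a similar truncation.

The next lemma reduces the capped law to frozen laws. It resembles the description-length bounds of adaptive data analysis (Dwork et al., 2015). Only the $2Td$ amplitudes have to be described, although the transcript has $T(n+p)$ entries.

**Lemma 2.** *For every event $E\subset\{\|\Theta\|\le R\}$ determined by the signal and the transcript,*

$$\mathbb P_{\rm cap}(E)\le\kappa^T\sup_{\mathbb P_\circ}\mathbb P_\circ(E)^{1/2},\qquad \kappa=e\Big(1+2R\sqrt{\tfrac{\operatorname{tr}\alpha}{T}}\Big)^d\Big(1+2\sqrt{\tfrac{n\operatorname{tr}\beta}{T}}\Big)^d.$$

**Lemma 3.** *A frozen law can be realized with a $\sigma$-field $\mathcal F$ that determines the transcript and has the following property. Given $\mathcal F$, all rows of $Z$ and $\Theta$ are independent. Each has the posterior law from a Gaussian channel, with $Q=b^{\circ\top}b^\circ$ for rows of $Z$ and $Q=a^{\circ\top}a^\circ$ for rows of $\Theta$.*

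*Moreover, with $\bar Z=\mathbb E[Z\mid\mathcal F]$ and for all $x,\eta>0$,*

$$\mathbb P_\circ\big(\|U^\top(Z-\bar Z)\|_F>x\big)\le5^{Td}e^{-x^2/8},\tag{5}$$

$$\mathbb P_\circ\big(\mathrm{err}<\mathsf e(\beta)-2\eta\big)\le(k!+1)e^{-2n\eta^2}.\tag{6}$$

*If the rows of $\Theta$ have norm at most $r_0$, then (5) also holds for $V^\top(\Theta-\bar\Theta)/r_0$, where $\bar\Theta=\mathbb E[\Theta\mid\mathcal F]$.*

### 4.2 Sparse centroids

**Assumption 1.** *We have $k=2$, $\Delta>0$ is fixed, and $1\le s\le p$. With $\rho=s/p$ and $\theta_0=\Delta/\sqrt s$, each $\theta_\ell$ equals $\theta_0$ or $-\theta_0$ with probability $\rho/2$ each, and is zero otherwise.*

Let $S$ be the support of $\theta$.

**Theorem 1.** *Grant Assumption 1 and fix $\varepsilon\in(0,1)$. Suppose that $n\ge s$ and $n\Delta^4\le(1-\varepsilon)p$. Then every algorithm with $1\le T\le s/\log^9p$ queries has $\mathrm{err}\to1/2$ in probability. If also $s=o(p)$, then any set $\hat S$ of at most $s$ features that it outputs satisfies $|\hat S\cap S|/s\to0$ in probability.*

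Lemma 2 alone cannot prove this. It loses a factor exponential in $T$, while a query can hit a relevant feature with probability $s/p$, and Algorithm 1 shows that one hit can be enough. We must show separately that the queries do not concentrate on $S$.

Under the hypotheses of Theorem 1, take a small constant $\delta=\delta(\varepsilon)>0$ and set

$$\alpha=\frac{s}{\log^4p},\quad \beta=(1+\varepsilon)\frac{\Delta^4\alpha}{p},\quad N=\frac{s}{\log^7p},\quad B=\frac{\delta\sqrt\beta}{\theta_0},\quad \tau=\frac BN.\tag{7}$$

Note that $n\beta\le(1-\varepsilon^2)\alpha$ and $B^2\asymp\alpha\rho$. The next two lemmas use these hypotheses and parameters.

**Lemma 4.** *For all large $p$ the following holds. Let $q\ge\max(1,B^2/4)$ be an integer and let $K\ge1$. Let $\mathcal H$ be a family of $q$-subsets of $[p]$, chosen from the transcript, that always satisfies $|\mathcal H|\rho^q\le K^{-q}$. Then*

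$$\mathbb P_{\rm cap}(S\text{ contains a member of }\mathcal H)\le(e^2/\sqrt K)^q.$$

Thus the algorithm guesses subsets of the support barely better than chance. The theorem of Park and Pham turns this into a bound over the whole query space. Define

$$F_V(S)=\sup_{v\in\operatorname{span}V,\ \|v\|=1}\ \sum_{\ell\in S}|v_\ell|\,\mathbf 1\{|v_\ell|>\tau\}.$$

**Lemma 5.** $\mathbb P_{\rm cap}(F_V(S)>B)\to0$.

Lemma 5 controls the large entries of all vectors in the query space. The small entries concentrate well enough to pay for Lemma 2. The overlaps then behave as they do under the power method, which cannot amplify them when $n\Delta^4<p$.

Theorem 1 is tight up to logarithms. The value $\Phi(-\Delta)$ below is the limiting error when $\theta$ is known.

**Theorem 2.** *Grant Assumption 1.*

*(a) If $s\to\infty$ and $s\log^2p=o(n)$, then some algorithm with $O(s\log^2p)$ queries and unrestricted computation has $\mathrm{err}\to\Phi(-\Delta)$ in probability.*

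*(b) If $n\asymp p$ and $\log p\le s\le\sqrt p/\log p$, then Algorithm 1 achieves this with $O(s\log^2p)$ queries in polynomial time. With probability tending to one, it selects no irrelevant feature and misses at most one relevant feature.*

### 4.3 A constant fraction of relevant features

**Assumption 2.** *We have $n/p\to\gamma\in(0,\infty)$. The rows of $\sqrt p\,\Theta$ are independent copies of a fixed bounded random vector $\xi\in\mathbb R^d$.*

The law of $\xi$ may have any mass at zero and any number of levels of feature importance. Call a matrix $\beta\succ0$ a *barrier* if

$$\Psi(\beta):=\psi_\xi\big(\gamma\,\psi_\zeta(\beta)\big)\prec\beta.$$

**Theorem 3.** *Grant Assumption 2 and let $\beta$ be a barrier. Then every algorithm with $T=o(n)$ queries has $\mathrm{err}\ge\mathsf e(\beta)-o_P(1)$.*

The map $\Psi$ is the state evolution of Bayes-optimal AMP, which weights each feature by posterior-mean shrinkage. For $k=2$ above the PCA threshold, AMP with a spectral start follows this recursion (Montanari and Venkataramanan, 2021). Whenever its limiting fixed point has barriers arbitrarily close above it, Theorem 3 shows that no other weighting rule does better within $o(n)$ queries.

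**Corollary 1.** *Grant Assumption 2, with $\mathbb E\xi=0$ and $\mathbb E\xi\xi^\top=\Delta^2I_d$. If $\gamma\Delta^4<(k-1)^2$, then every algorithm with $o(n)$ queries has $\mathrm{err}\ge1-1/k-o_P(1)$.*

This is the threshold that Lesieur et al. (2016) conjectured for efficient algorithms. With full access to the data, exhaustive search can succeed below the spectral threshold, for instance when $k$ is large (Banks et al., 2018).

## 5 Conclusions

In the models studied here, feature weighting does not lower the signal strength at which a short matrix–vector iteration starts to work. Below the PCA threshold, sparsity becomes useful after about $s$ iterations, and restarts from groups of features achieve this in the range of Theorem 2(b).

The results are asymptotic and rely on Gaussian noise, and we have not optimized the logarithmic factors. Two cases remain open. One is a lower bound for algorithms that see exact sample variances, in a model where those variances are uninformative. The other is the number of queries that polynomial-time algorithms need when $n\ll p$.

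# Appendix

## A Proofs from Section 4

We repeatedly use one fact. If $g_j$ are independent standard Gaussian vectors and each $f_j$ depends only on the earlier ones, then successive conditioning gives

$$\mathbb E\exp\Big(\sum_j\langle f_j,g_j\rangle-\tfrac12\sum_j\|f_j\|^2\Big)=1.\tag{8}$$

### A.1 Proof of Lemma 1

Fix $(Z,\Theta)$, and let $U,V$ hold the queries made so far. We show by induction that, given the answers so far, $P_U^\perp GP_V^\perp$ is a standard Gaussian matrix on the corresponding subspace.

Suppose the next query is $u\perp U$. It is determined by the earlier answers. The component of $X^\top u$ in the span of $V$ is determined by $XV$. The remaining component is

$$P_V^\perp\Theta Z^\top u+P_V^\perp G^\top u.$$

Conditionally, the last term is standard Gaussian on the complement of $V$. It is also independent of the block that remains after $u$ is appended to $U$, which continues the induction.

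Adding independent standard Gaussian noise on the span of $V$ gives $y_t$ in (4). The answer is recovered from $y_t$ by projection and the earlier answers. Right queries are symmetric. ∎

### A.2 Proof of Lemma 2

Choose a $(\sqrt T/R)$-net in Frobenius norm inside $\{a:a^\top a\preceq\alpha\}$, and a $\sqrt{T/n}$-net inside $\{b:b^\top b\preceq\beta\}$. By the volume bound there are at most $(\kappa/e)^T$ pairs of net points.

The capped amplitudes always lie in these two sets. Split $E$ into pieces $E_\circ$ according to the pair $(a^\circ,b^\circ)$ nearest to them.

Fix one pair and condition on $(Z,\Theta)$. Let $f_j$ be the difference between the capped and frozen means of the $j$th transcript vector, and put $D=\sum_j\|f_j\|^2$. Since $\|Z\|^2\le n$, on $E_\circ$ we have

$$D\le R^2\|\tilde a-a^\circ\|_F^2+n\|\tilde b-b^\circ\|_F^2\le2T.$$

The density of the capped law with respect to the frozen law is $L=\exp(\sum_j\langle f_j,g_j\rangle-D/2)$, where $g_j$ are the noise vectors under $\mathbb P_\circ$. Applying (8) to $2f_j$ gives $\mathbb E_\circ[L^2e^{-D}]=1$. By Cauchy–Schwarz,

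$$\mathbb P_{\rm cap}(E_\circ)=\mathbb E_\circ[L\mathbf 1_{E_\circ}]\le e^{T}\,\mathbb P_\circ(E)^{1/2}.$$

Summing over the pairs proves the lemma. ∎

### A.3 Proof of Lemma 3

Draw $Y=a^\circ\Theta^\top+G_1$ and $H=Zb^{\circ\top}+G_2$ in advance, with independent standard Gaussian matrices $G_1,G_2$. To form $y_t$, project row $t$ of $Y$ by $P^\perp_{V_{t-1}}$, and add independent Gaussian noise on the span of $V_{t-1}$. Form $h_t$ from column $t$ of $H$ in the same way. This produces the frozen law.

Let $\mathcal F$ be generated by $Y$, $H$ and the added noise. Column $\ell$ of $Y$ involves only row $\ell$ of $\Theta$, and row $i$ of $H$ involves only row $i$ of $Z$. This gives the stated posterior.

For a fixed $T\times d$ matrix $W$ with $\|W\|_F=1$, the variable $\langle UW,Z-\bar Z\rangle$ is conditionally a sum of independent centered terms. The $i$th term lies in an interval of length $2\|(UW)_i\|$. By Hoeffding's inequality, the sum exceeds $x/2$ with probability at most $e^{-x^2/8}$. A $1/2$-net of such $W$, of size $5^{Td}$, gives (5). The proof for $\Theta$ is the same.

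For (6), let $\epsilon_i$ be one minus the largest posterior probability of a label for point $i$. The $\epsilon_i$ are i.i.d. in $[0,1]$, with mean $\mathsf e(b^{\circ\top}b^\circ)\ge\mathsf e(\beta)$. For each permutation of the labels, the error indicators are independent given $\mathcal F$, with means at least $\epsilon_i$. Apply Hoeffding's inequality once to the $\epsilon_i$ and once for each permutation. ∎

### A.4 Proof of Lemma 4

For $\omega=(z,\theta)$, let $L_\omega$ be the density of the capped transcript given $\omega$ with respect to the null transcript. For a $q$-set $I$, let $L_I$ be the average of $L_\omega$ over the prior conditioned on $I\subset S$. Put $r=\lceil\log p\rceil$. We first show that

$$(\mathbb E_0L_I^r)^{1/r}\le e^q.\tag{9}$$

**Cross terms.** Consider two signals $\omega,\omega'$ along the same transcript. If both have nonzero amplitude at the left query $t$, then the projections of $\theta$ and $\theta'$ on the span of $V_{t-1}$ have squared norm at most $\beta$. The inner product of the two means of $y_t$ is therefore at most

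$$|\tilde a_t\tilde a_t'|\,\big(|\langle\theta,\theta'\rangle|+\beta\big).$$

Similarly, the inner product of the means of $h_t$ is at most $|\tilde b_t\tilde b'_t|(|\langle z,z'\rangle|+\alpha)$. By Cauchy–Schwarz and the caps, the sum of all these inner products is at most

$$\Omega(\omega,\omega')=\alpha|\langle\theta,\theta'\rangle|+\beta|\langle z,z'\rangle|+2\alpha\beta.$$

This bound does not depend on the transcript.

**The $r$th moment.** Write $L_I^r$ as an average of $\prod_{i\le r}L_{\omega^i}$ over independent draws from the conditioned prior. Apply (8) to the sum of the $r$ means, and then use convexity of the exponential:

$$\mathbb E_0L_I^r\le\mathbb E\exp\Big(\sum_{i<j}\Omega(\omega^i,\omega^j)\Big)\le\mathbb E\exp\big(r^2\Omega(\omega,\omega')\big).$$

The coordinates in $I$ contribute at most $q\theta_0^2$ to $|\langle\theta,\theta'\rangle|$. The other products $\theta_\ell\theta'_\ell$ are independent and symmetric, and each is nonzero with probability $\rho^2$. Also $r^2\alpha\theta_0^2=O(\log^{-2}p)$.

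For a symmetric variable $Y$ we have $\mathbb Ee^{t|Y|}\le2\mathbb Ee^{tY}$. Using $\cosh x-1\le x^2$ for $|x|\le1$, we get

$$\mathbb Ee^{r^2\alpha|\langle\theta,\theta'\rangle|}\le2\exp\Big(r^2\alpha\theta_0^2q+\frac{r^4\Delta^4\alpha^2}{p}\Big),\qquad \mathbb Ee^{r^2\beta|\langle z,z'\rangle|}\le2e^{r^4n\beta^2/2}.$$

Since $n\beta^2\le\alpha\beta=O(\alpha^2/p)$,

$$\frac1r\log\mathbb E_0L_I^r\le\frac{\log4}{r}+r\alpha\theta_0^2q+\frac{Cr^3\alpha^2}{p}.$$

By (7), the last term is $O(\alpha\rho/\log p)=o(B^2)$. All three terms are thus $o(q)$, uniformly over $q\ge\max(1,B^2/4)$. This proves (9).

**Conclusion.** Since $\mathbb P(I\subset S)=\rho^q$, the probability in the lemma is at most

$$\sum_{|I|=q}\rho^q\,\mathbb E_0\big[\mathbf 1\{I\in\mathcal H\}L_I\big]\le\big(K^{-q}\big)^{1-1/r}\Big(\sum_{|I|=q}\rho^q\,\mathbb E_0L_I^r\Big)^{1/r}.$$

Here Hölder's inequality was applied jointly to the sum and the expectation. We have $\binom pq\rho^q\le s^q$ and $s^{1/r}\le e$. By (9), the right side is at most $K^{-q/2}e^{2q}$. ∎

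### A.5 Proof of Lemma 5

Put $\rho'=\rho\log p$. By (7) and $T\le s/\log^9p$,

$$\frac{\rho'\log p}{\tau B}=O\Big(\frac{N\log^2p}{\alpha}\Big)\to0,\qquad\frac{\rho'T\log p}{B^2}=O\Big(\frac{T\log^2p}{\alpha}\Big)\to0.\tag{10}$$

If $\rho'\ge1$, then $F_V(S)\le1/\tau\le\rho'/\tau<B$ for large $p$, and there is nothing to prove. Assume $\rho'<1$.

**An independent support.** Fix $V$, with rows $\nu_\ell\in\mathbb R^T$. Let $S'$ contain each feature independently with probability $\rho'$, and put

$$W=\sum_{\ell\in S'}\frac{\nu_\ell\nu_\ell^\top}{\max(\rho',\|\nu_\ell\|^2)}.$$

This is a sum of independent positive semidefinite $T\times T$ matrices of norm at most one, and $\mathbb EW\preceq I$. For such sums the matrix Chernoff bound gives $\mathbb E\|W\|\le e-1+\log T$ (Tropp, 2015, Theorem 5.1.1).

Let $v$ be a unit vector in the span of $V$. For features with $\|\nu_\ell\|^2\le\rho'$, use $|v_\ell|\mathbf 1\{|v_\ell|>\tau\}\le v_\ell^2/\tau$. For the other features, use Cauchy–Schwarz with weights $\|\nu_\ell\|$. This gives

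$$F_V(S')\le\frac{\rho'\|W\|}{\tau}+\Big(\|W\|\sum_{\ell\in S'}\|\nu_\ell\|^2\Big)^{1/2}.$$

The last sum has mean $\rho'T$. By Cauchy–Schwarz and (10), $\mathbb EF_V(S')=o(B)$, uniformly in $V$.

**Large witnesses.** For large $p$, (3) now gives a family $\mathcal G_V$ with $\sum_{I\in\mathcal G_V}(\rho')^{|I|}\le1/2$, such that every set with $F_V>B/2$ contains a member. Its members are nonempty. There are finitely many set families on $[p]$, so $\mathcal G_V$ can be chosen measurably.

Suppose $F_V(S)>B$. For any $I$ with $|I|\le B^2/4$,

$$F_V(S\setminus I)\ge F_V(S)-\sqrt{|I|}>B/2.$$

We can therefore remove disjoint members of $\mathcal G_V$ from $S$ until their union has more than $B^2/4$ elements. Let $\mathcal G_V^*$ consist of all disjoint unions of members of $\mathcal G_V$ with more than $B^2/4$ elements. Then $S$ contains a member of $\mathcal G_V^*$, and

$$\sum_{I\in\mathcal G_V^*}(\rho')^{|I|}\le\sum_{j\ge1}2^{-j}=1.$$

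**The true support.** The family $\mathcal G^*_V$ depends only on the transcript. Its members of size $q$ satisfy the hypothesis of Lemma 4 with $K=\log p$. Hence

$$\mathbb P_{\rm cap}(F_V(S)>B)\le\sum_{q\ge1}\big(e^2/\sqrt{\log p}\big)^q\to0.\qquad∎$$

### A.6 Proof of Theorem 1

Choose $\delta$ so small that

$$(1+2\delta)\sqrt{1-\varepsilon^2}+\delta<1,\qquad\frac{1+2\delta}{\sqrt{1+\varepsilon}}+3\delta<1-\delta.\tag{11}$$

Let $\mathcal R=\{F_V(S)\le B,\ \|\theta\|\le2\Delta\}$. Since $s\ge\log^9p\to\infty$, Lemma 5 gives $\mathbb P_{\rm cap}(\mathcal R)\to1$. We claim that every frozen law satisfies

$$\mathbb P_\circ(\mathcal R\cap\mathcal C^c)\le e^{-cN}.\tag{12}$$

Throughout, $T\le N/\log^2p$ and $N\ll\alpha\ll\min(n,p)$. By Lemma 3, the posteriors are determined by observations

$$z^{\rm obs}=\|b^\circ\|z+g,\qquad\theta^{\rm obs}=\|a^\circ\|\theta+g',$$

with standard Gaussian vectors $g,g'$. Outside an event of probability $e^{-cN}$, we have $\|g\|\le(1+\delta)\sqrt n$ and $\|g'\|\le(1+\delta)\sqrt p$.

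**The overlap with the labels.** The posterior mean is $\bar z_i=\tanh(\|b^\circ\|z_i^{\rm obs})$. Since $\|b^\circ\|^2\le\beta\to0$,

$$\|\bar z\|\le\sqrt\beta\,\big(\sqrt{n\beta}+\|g\|\big)\le(1+2\delta)\sqrt{(1-\varepsilon^2)\alpha}.$$

Apply (5) with $x=\delta\sqrt\alpha$. By (11), $\|a\|<\sqrt\alpha$ outside an event of probability $e^{-cN}$.

**The overlap with the centroid.** Put $\sigma=\|a^\circ\|\theta_0\le\Delta/\log^2p$. The denominator in Bayes' formula for $\theta_\ell$ is

$$1-\rho+\rho e^{-\sigma^2/2}\cosh(\sigma\theta^{\rm obs}_\ell)\ge e^{-\sigma^2/2}.$$

Consequently,

$$|\bar\theta_\ell|\le\rho\theta_0|\sinh(\sigma\theta_\ell^{\rm obs})|,\qquad\mathbb E[\theta_\ell^2\mid\mathcal F]\le\frac{\Delta^2}{p}\cosh(\sigma\theta_\ell^{\rm obs}).\tag{13}$$

Let $J=\{\ell:|\theta_\ell^{\rm obs}|\le3\sqrt{\log p}\}$. On $J$, the arguments in (13) tend to zero uniformly. Features fall outside $J$ independently, each with probability at most $p^{-2}$. So $|J^c|\le N$ except with probability $p^{-N}$.

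Take a fixed $\delta$-net of the unit sphere of $\mathbb R^T$, of size at most $(3/\delta)^T$, and map it into $\mathbb R^p$ by $V$. Each resulting unit vector $v$ is $\mathcal F$-measurable. Put $v'_\ell=v_\ell\mathbf 1\{|v_\ell|\le\tau\}$ and decompose

$$\langle v,\theta\rangle=\langle v-v',\theta\rangle+\sum_{\ell\notin J}v'_\ell\theta_\ell+\sum_{\ell\in J}v'_\ell(\theta_\ell-\bar\theta_\ell)+\sum_{\ell\in J}v'_\ell\bar\theta_\ell.$$

*First term.* On $\mathcal R$ it is at most $\theta_0B=\delta\sqrt\beta$.

*Second term.* When $|J^c|\le N$, it is at most $N\tau\theta_0=\delta\sqrt\beta$.

*Third term.* Given $\mathcal F$, the summands are independent, centered and bounded by $2\delta\sqrt\beta/N$. By (13), their total variance is at most $2\Delta^2/p$. Since $p\beta\asymp\alpha\gg N$, Bernstein's inequality shows that the sum exceeds $\delta\sqrt\beta$ with probability at most

$$\exp\Big(-\frac{\delta^2\beta}{4\Delta^2/p+4\delta^2\beta/(3N)}\Big)\le e^{-N/2}.$$

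A union bound over the net costs only $e^{o(N)}$.

*Fourth term.* On $\mathcal R$ we have $\|\theta^{\rm obs}\|\le2\Delta\sqrt\alpha+\|g'\|$. By (13) and Cauchy–Schwarz, the term is at most

$$(1+o(1))\frac{\Delta^2\sqrt\alpha}{p}\|\theta^{\rm obs}\|\le(1+2\delta)\Delta^2\sqrt{\frac\alpha p}=\frac{1+2\delta}{\sqrt{1+\varepsilon}}\sqrt\beta.$$

By (11), the four terms sum to less than $(1-\delta)\sqrt\beta$ for every net vector. Hence $\|b\|<\sqrt\beta$, which proves (12).

**Returning to the true law.** Fix $\eta>0$ and apply Lemma 2, with $R=2\Delta$, to

$$E=\mathcal R\cap\big(\mathcal C^c\cup\{\mathrm{err}<\mathsf e(\beta)-2\eta\}\big).$$

Here $\kappa^T\le e^{CT\log p}=e^{o(N)}$. By (12) and (6), $\mathbb P_{\rm cap}(E)\to0$. Since $\mathbb P_{\rm cap}(\mathcal R)\to1$, it follows that $\mathbb P_{\rm cap}(\mathcal C)\to1$. The true and capped laws are therefore at total variation distance $o(1)$. As $\mathsf e(\beta)=\Phi(-\sqrt\beta)\to1/2$ and $\mathrm{err}\le1/2$, the first assertion follows.

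For the second assertion, apply Lemma 4 to the family of all subsets of $\hat S$ of size $q=\lceil\eta s\rceil$. This is allowed because $B^2=o(s)$. We have $|\mathcal H|\rho^q\le(e\rho/\eta)^q$, so we may take $K=\eta/(e\rho)\to\infty$. Thus $\mathbb P_{\rm cap}(|\hat S\cap S|\ge\eta s)\to0$, and the same holds under the true law. ∎

### A.7 Proof of Theorem 2

In both parts, $|S|/s\to1$ and $\|\theta\|\to\Delta$ in probability.

**(a)** Read the first $n_0=\lceil s\log^2p\rceil$ rows, and call this matrix $X_0$. Let $\hat v$ maximize $\|X_0v\|$ over unit vectors with at most $2s$ nonzero entries.

Given $\theta$, the rows are independent and sub-Gaussian, with second moment $I+\theta\theta^\top$. Apply Bernstein's inequality on a $1/4$-net for each support. The nets have $e^{O(s\log p)}$ points in total, so

$$\sup_v\Big|\frac{\|X_0v\|^2}{n_0}-1-\langle v,\theta\rangle^2\Big|=O_P\Big(\sqrt{\frac{s\log p}{n_0}}\Big)=o_P(1).$$

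The vector $\theta/\|\theta\|$ is feasible with probability tending to one. Hence $|\langle\hat v,\theta\rangle|\to\Delta$ in probability.

Output $\operatorname{sign}(X\hat v)$. Given $\theta$, the other $n-o(n)$ rows are independent of $\hat v$. Up to a common sign, each is misclassified with probability $\Phi(-|\langle\hat v,\theta\rangle|)$. The law of large numbers completes the proof.

**(b)** The hypotheses give $M\to\infty$, $mM\le p$ and $m=O(s\log^2p)$. The algorithm uses $2m+1$ queries. Also $M\rho\to0$ and $mM\rho\to\infty$. So, with probability tending to one, some group contains exactly one relevant feature.

In restart $j$, the vector $u$ is independent of the noise in the columns outside $\Gamma_j$. For those columns,

$$\mu_\ell=\frac{\langle u,z\rangle}{\sqrt n}\,\theta_\ell+N(0,1).$$

There are at most $p^2$ pairs $(j,\ell)$. With probability tending to one, all these noise terms are at most $\sqrt{6\log p}$ in absolute value. Every restart then selects only relevant features, and their signs are correct up to one common sign.

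Consider the first group with exactly one relevant feature, and put $x=\theta_0/\sqrt M\le1$. Given $\theta$, the products $u_iz_i$ are i.i.d., with mean of absolute value $2\Phi(x)-1\ge x/2$. Since $x\sqrt n\to\infty$, with probability tending to one

$$\frac{|\langle u,z\rangle|}{\sqrt n}\,\theta_0\ge\frac{\sqrt n\,\Delta^2}{4s\sqrt M}\ge5\sqrt{\log p}>2\sqrt{6\log p}.$$

This restart therefore selects the other $|S|-1$ relevant features.

Up to sign, the winning vector is thus $\operatorname{sign}(\theta)$ with at most one nonzero entry deleted. Given $\theta$, there are $|S|+1$ such vectors. Each misclassifies a binomial number of points, with parameter $\Phi(-\Delta)+o(1)$. Hoeffding's inequality and a union bound finish the proof. ∎

### A.8 Proofs of Theorem 3 and Corollary 1

Let $\|\xi\|\le R$, so that $\|\Theta\|\le R$. By continuity, choose $A\succ\psi_\zeta(\beta)$ with $\psi_\xi(\gamma A)\prec\beta$. Use the caps $\alpha=nA$ and $\beta$.

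Fix a frozen law and a small constant $\delta>0$. The matrices $\bar Z^\top\bar Z/n$ and $\bar\Theta^\top\bar\Theta$ are averages of i.i.d. bounded matrices. By monotonicity, their means are at most $\psi_\zeta(\beta)$ and $\psi_\xi(nA/p)$ respectively. Apply Hoeffding's inequality to their entries, and apply (5) with $T=o(n)$. Outside an event of probability $e^{-cn}$,

$$\bar Z^\top\bar Z/n\preceq\psi_\zeta(\beta)+\delta I,\qquad\|U^\top(Z-\bar Z)\|_F\le\delta\sqrt n,$$

$$\bar\Theta^\top\bar\Theta\preceq\psi_\xi(\gamma A)+\delta I,\qquad\|V^\top(\Theta-\bar\Theta)\|_F\le\delta.$$

Since $UU^\top\preceq I$ and $VV^\top\preceq I$, it follows that

$$a^\top a/n\preceq\psi_\zeta(\beta)+C\delta I,\qquad b^\top b\preceq\psi_\xi(\gamma A)+C\delta I.$$

For small $\delta$, these inequalities imply $\mathcal C$. Fix $\eta>0$. Together with (6), this shows that every frozen law gives probability at most $e^{-cn}$ to

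$$E=\mathcal C^c\cup\{\mathrm{err}<\mathsf e(\beta)-2\eta\}.$$

In Lemma 2 we have $\kappa^T\le\exp(CT\log(en/T))=e^{o(n)}$. Hence $\mathbb P_{\rm cap}(E)\to0$. The true and capped laws agree on $E^c\subset\mathcal C$, which proves Theorem 3.

For Corollary 1, the covariance of $\zeta$ is $I_d/(k-1)$. Applying (2) twice gives

$$\Psi(tI_d)=\frac{\gamma\Delta^4}{(k-1)^2}\,tI_d+o(t).$$

So $tI_d$ is a barrier for every small $t>0$. Finally, $\mathsf e(tI_d)\to1-1/k$ as $t\to0$. ∎
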